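\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vs}{\bm{s}}
\newcommand{\ve}{\bm{e}}
\newcommand{\mXi}{\bm{\Xi}}
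\newcommand{\pint}{\textsf{PINT}}
\newcommand{\beer}{\textsf{BEER}}
\DeclareMathOperator{\tr}{tr}

\title{PINT: Additive Network and Compression Costs for\\ Decentralized Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized nonconvex optimization with a contractive compression operator, existing guarantees multiply the cost of the network by the cost of compression. To reach an $\epsilon$-stationary point, \beer{} takes $O(L/(\alpha\rho^3\epsilon^2))$ rounds, and accelerated gossip lowers this to $\widetilde O(L/(\alpha\sqrt\rho\,\epsilon^2))$. Here $L$ is the smoothness constant, $\alpha$ the compression parameter and $\rho$ the spectral gap. We propose \pint, which takes $\widetilde O((L/\sqrt\rho+\bar L/\alpha)/\epsilon^2)$ rounds in expectation for every deterministic compression operator, and also for random sparsification and random dithering. The two costs are added, and compression is charged only against $\bar L\le L$, a bound on the \emph{mean} eigenvalue of the Hessian. For an arbitrary randomized operator the first term gains a factor of at most $\lceil 2/\alpha\rceil$. No logarithm of $1/\epsilon$ is hidden, and only the global objective has to be smooth. In high dimension, a lower bound for all randomized algorithms with messages of bounded length matches the additive rate on every connected graph, up to one logarithmic factor.
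\end{abstract}

\noindent\textbf{Keywords:} decentralized nonconvex optimization, communication compression, Hessian trace, lower bounds.

\section{Introduction}

A group of $n$ clients, each holding its own data, wishes to train one model by solving
\begin{equation}\label{eq:prob}
\min_{\vx\in\R^d}\Big\{f(\vx):=\frac1n\sum_{i=1}^n f_i(\vx)\Big\},
\end{equation}
where the loss $f_i$ is available to client $i$ alone. Messages travel only between neighbors in a fixed graph. Since $d$ is large, every message first passes through a lossy compression operator.

Two effects slow down training in this model: information must cross the graph, and a single message conveys only a fraction $\alpha$ of a vector. \citet{zhao2022beer} showed that neither effect prevents the $O(1/T)$ rate of gradient descent, however different the local losses are. Their algorithm \beer{} finds an $\epsilon$-stationary point in $O(L\Phi_0/(\alpha\rho^3\epsilon^2))$ rounds. Here every $f_i$ is $L$-smooth, $\rho$ is the spectral gap, and $\Phi_0$ is the initial suboptimality plus initial compression and consensus errors. They asked for a better dependence on $\rho$ and for lower bounds.

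Later work has reduced the power of $\rho$ (see Table~\ref{tab:compare}), but the bounds remain products of $L$, $1/\alpha$ and a network factor. Each factor is necessary when considered separately \citep{carmon2020,huang2022,lu2021}, which makes $L/(\alpha\sqrt\rho)$ a natural candidate for the optimal rate. We show that one can do polynomially better for every deterministic operator and for the standard randomized ones.

\subsection{Our contributions}

We introduce \pint, an algorithm that treats the compression operator as a black box and broadcasts one compressed vector per client per round. Let $\Delta$ bound the initial suboptimality, let $D=O(\rho^{-1/2}\log n)$ be the diameter of the graph, and let $\tr\nabla^2f\le d\bar L$. The choice $\bar L=L$ is always valid.
\begin{enumerate}
\item For every $\alpha$-compression operator, \pint{} reaches accuracy $\epsilon$ in
\[
O\Big(\Big(\kappa L(D+\log n)+\frac{\bar L\log(nd)}{\alpha}\Big)\frac{\Delta}{\epsilon^2}\Big)
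\]
expected rounds (Theorem~\ref{thm:full}). The \emph{delay} $\kappa$ of the operator never exceeds $\lceil2/\alpha\rceil$. It equals $1$ for deterministic operators and is an absolute constant for random sparsification and random dithering, which covers both operators used by \citet{zhao2022beer}.
\item The local losses need only be differentiable. Neither their smoothness constants nor any measure of heterogeneity enters the bound, even through a logarithm or an initial error. With stochastic gradients, the same number of rounds is achieved with linear speedup in $n$ (Theorem~\ref{thm:stoch}). Under the Polyak--\L ojasiewicz (PL) condition the convergence is linear (Theorem~\ref{thm:pl}).
\item On every connected graph, any randomized algorithm that broadcasts $B$ bits per client per round needs $\Omega((LD+d\bar L/B)\Delta/\epsilon^2)$ rounds, provided $d\bar L/L$ is large enough (Theorem~\ref{thm:lower}). The encoding is arbitrary. At the message length $B=\Theta(\alpha d)$ of an efficient $\alpha$-compression operator, this matches our bound for $\kappa=O(1)$ within a factor $O(\log(nd))$.
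\end{enumerate}

\pint{} uses two resources that \beer{} does not: a spanning tree of the graph and a random seed shared by the clients. Both are fixed before training and are independent of the data. When $\rho$ is a constant and $\bar L=L$, our bound gives no improvement and can exceed that of \beer{} by a logarithmic factor.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
\bf Algorithm & \bf Rounds, in units of $\Delta/\epsilon^2$ & \bf Smoothness of\\ \hline
\beer{} \citep{zhao2022beer} & $O\big(L/(\alpha\rho^3)\big)$ & every $f_i$\\ \hline
\textsf{MoTEF} \citep{islamov2024} & $O\big(L/(\alpha\rho^3)\big)$ & every $f_i$\\ \hline
\textsf{CED-EF} \citep{alghunaim2026} & $O\big(L/(\alpha\rho^2)\big)$ & every $f_i$\\ \hline
Gradient descent with the gossip of \citet{yang2026} & $\widetilde O\big(L/(\alpha\sqrt\rho)\big)$ & every $f_i$\\ \hline
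\pint, any operator ($\kappa\le\lceil2/\alpha\rceil$) & $\widetilde O\big(\kappa L/\sqrt\rho+\bar L/\alpha\big)$ & $f$ only\\ \hline
\pint, deterministic operators, $\mathrm{rand}_k$, $\mathrm{gsgd}_b$ & $\widetilde O\big(L/\sqrt\rho+\bar L/\alpha\big)$ & $f$ only\\ \hline
\end{tabular}
\caption{Rounds needed for an expected squared gradient norm of $\epsilon^2$, with exact gradients. Initial errors other than $\Delta$ are dropped in the first four rows. The fourth row is a consequence of the cited averaging result and is not stated in that paper. One may always take $\bar L\le L$.}
\label{tab:compare}
\end{table}

\subsection{Related works}

\paragraph{Decentralized nonconvex optimization with compression}
\textsf{CHOCO-SGD} \citep{koloskova2020} supports contractive operators under bounded gradients, and \beer{} removes that assumption by gradient tracking. \textsf{MoTEF} \citep{islamov2024} adds linear speedup, while \textsf{CED-EF} \citep{alghunaim2026} improves the network factor. \citet{yang2026} combine Chebyshev acceleration with the repeated compression of \citet{huang2022} to average vectors in $\widetilde O(1/(\alpha\sqrt\rho))$ rounds. Running this at every gradient step gives the strongest baseline in Table~\ref{tab:compare}.

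\paragraph{Bandwidth models and sketching}
When links carry raw bits or coordinates, pipelining along a tree makes latency and transmission time add. This is classical \citep{peleg2000}. \citet{tyurin2026} uses streaming along trees to obtain near-optimal methods in a model where each edge has its own bandwidth, with a communication term proportional to $dL$. The idea of exchanging a few Gaussian projections under a common seed, so that communication scales with the trace of the Hessian, comes from \textsf{CORE} \citep{yue2023}. Its nonconvex analysis assumes a Lipschitz Hessian, and its messages are real numbers. We show that both effects can be obtained through a black-box contractive operator. Our analysis needs no regularity of the Hessian and no smoothness of the local losses.

\paragraph{Tools from coding}
Random rotations are a standard way to make quantization error isotropic \citep{suresh2017,vargaftik2021}. Summation modulo an integer goes back to \citet{korner1979}, and modular arithmetic is used for learning by \citet{bonawitz2019} and \citet{lu2020}. We also use subtractive dithering \citep{schuchman1964}, randomized tests for the value of a distributed sum \citep{viola2015}, and the confirmation step of variable-length feedback codes \citep{burnashev1976,yamamoto1979}.

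\paragraph{Lower bounds}
\citet{lu2021} treat the network, building on the placement of functions at distant nodes by \citet{scaman2017}. \citet{huang2022} treat worst-case compression. The bounds of \citet{tyurin2026} cover zero-respecting methods with data-independent sparsifiers. Our hard instance starts from the randomly rotated chain of \citet{carmon2020} and a smooth progress indicator like that of \citet{arjevani2023}. We add a high-dimensional key that must be transmitted for each link of the chain.

\paragraph{Notation}
Vectors and matrices are bold, $\norm{\cdot}$ is the Euclidean or spectral norm, and $\bm1$ is the all-one vector. Floors act coordinatewise. The letters $c,C$ denote positive absolute constants that may change between occurrences. In our own bounds, $\widetilde O(\cdot)$ hides only a factor $\log(nd)$. We assume $n,d\ge2$.

\section{Problem Setup}

\subsection{Decentralized optimization}

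The clients are the nodes of a connected undirected graph $\mathcal G$ of diameter $D$. In one round, each client computes locally and then broadcasts one compressed vector, which all its neighbors receive. All clients start from the same point $\vx^0$, and $f(\vx^0)-f^*\le\Delta$, where $f^*=\inf f$.

Our algorithm uses no mixing matrix. For comparison with earlier bounds, let $\bm W$ be any symmetric doubly stochastic matrix whose off-diagonal entries vanish outside the edges of $\mathcal G$. Let $\rho=1-\|\bm W-\bm1\bm1^\top/n\|>0$ be its spectral gap. Then (Lemma~\ref{lem:diam})
\begin{equation}\label{eq:diam}
D+\log n=O(\rho^{-1/2}\log n).
\end{equation}

\subsection{Compression operators}

We work with the same class of operators as \citet{zhao2022beer}.

\begin{definition}[Compression operator]\label{def:comp}
For $\alpha\in(0,1]$, an $\alpha$-compression operator is a possibly random map $\gC:\R^d\to\R^d$ with $\E\norm{\gC(\vx)-\vx}^2\le(1-\alpha)\norm{\vx}^2$ for every $\vx$.
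\end{definition}

Its internal randomness is fresh in each round and independent of the random choices of the algorithm. As in error feedback, the sender knows the output. Note that $\gC(\bm0)=\bm0$ almost surely.

Definition~\ref{def:comp} does not distinguish an operator that delivers a little in every round from one that delivers everything once in $1/\alpha$ rounds. The next definition does.

\begin{definition}[Delay]\label{def:delay}
Let $\vu_1,\vu_2,\dots$ be independent uniform unit vectors. An integer $1\le\kappa\le\lceil2/\alpha\rceil$ is a \emph{delay} of $\gC$ if
\begin{equation}\label{eq:delay}
\Prob\Big(\sum_{j=1}^{\kappa}\norm{\gC(\vu_j)-\vu_j}^2\le\Big(1-\frac\alpha2\Big)\kappa\Big)\ge\frac1{13}.
\end{equation}
\end{definition}

This places no restriction on $\gC$, because $\lceil2/\alpha\rceil$ is always a delay. Every deterministic operator has delay $1$. Random sparsification has a delay of at most $12$, and random dithering has one of at most $20$. These facts are proved in Appendix~\ref{app:comp}.

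\subsection{Assumptions on functions}

\begin{assumption}[Smoothness]\label{ass:smooth}
Each $f_i$ is differentiable, and the average $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz. We denote by $\bar L$ any number in $[L/d,L]$ such that $\tr\nabla^2f(\vx)\le d\bar L$ for almost every $\vx$.
\end{assumption}

The Hessian exists almost everywhere by Rademacher's theorem, and $\bar L=L$ is always admissible. Assumption~\ref{ass:smooth} is therefore weaker than smoothness of every $f_i$. The parameter $\bar L$ can be far smaller than $L$. For instance, let $f(\vx)=\E\,\varphi(\dotp{\bm a}{\vx},y)$ with $|\partial_1^2\varphi|\le1$ and $\E\norm{\bm a}^2\le1$. Then one may take $L=1$ and $\bar L=1/d$.

\begin{assumption}[Bounded variance]\label{ass:var}
Client $i$ can draw unbiased estimates of $\nabla f_i(\vx)$ with variance at most $\sigma^2$, independently across draws and clients. The mean of $b$ draws is written $\tilde\nabla_bf_i(\vx)$.
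\end{assumption}

\begin{assumption}[PL condition]\label{ass:pl}
For some $\mu\in(0,L]$ and all $\vx$, we have $\norm{\nabla f(\vx)}^2\ge2\mu(f(\vx)-f^*)$.
\end{assumption}

\section{Proposed Algorithm}

\pint{} is stated in Algorithm~\ref{alg:pint}. All clients hold exactly the same model $\vx^t$, and they communicate only to add up integer vectors of length $r+1$, where
\[
r:=\lceil d\bar L/L\rceil\le d .
\]

\begin{algorithm}[t]
\caption{\pint: PIpelined iNteger skeTches}\label{alg:pint}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\vx^0$, step size $\eta$, minibatch size $b$, word length $m$, rounding levels $\varsigma_t>0$.
\FOR{$t=0,1,\dots,T-1$}
\STATE From the shared seed, draw $\mXi\in\R^{d\times r}$ with i.i.d.\ $\mathcal N(0,1)$ entries, and $\bm U_1,\dots,\bm U_n$ uniform on $[0,1)^r$. Set $\bm U=\sum_i(\bm U_i-\frac12\bm1)$ and $q=\varsigma_t\sqrt{12/n}$.
\STATE Client $i$ computes $\vg_i^t=\tilde\nabla_bf_i(\vx^t)$ and $\bm Z_i=\lfloor\mXi^\top\vg_i^t/(nq)+\bm U_i\rfloor$.\label{line:sketch}
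\FOR{$\ell=1,2,\dots$}
\STATE Set $M_\ell=2^{m+\ell}$. From the seed, draw $\bm\beta$ uniform on $[0,1)^r$ and $U_1',\dots,U_n'$ uniform on $[0,1)$.
\STATE Client $i$ computes the checksum $Y_i=\lfloor M_\ell\dotp{\bm\beta}{\bm Z_i}+U_i'\rfloor$.
\STATE All clients obtain $\sum_i(\bm Z_i,Y_i)\bmod M_\ell$.\label{line:comm} \COMMENT{the only communication}
\STATE Let $\hat{\bm Z}$ be the integer vector with $\hat{\bm Z}\equiv\sum_i\bm Z_i\pmod{M_\ell}$ and $\hat{\bm Z}-\bm U\in[-M_\ell/2,M_\ell/2)^r$.
\STATE Exit this loop if $\sum_i(Y_i-U_i'+\frac12)-M_\ell\dotp{\bm\beta}{\hat{\bm Z}}$ is within $n/2$ of $M_\ell\Z$.\label{line:test}
\ENDFOR
\STATE Every client sets $\hat\vc=q(\hat{\bm Z}-\bm U)$ and $\vx^{t+1}=\vx^t-\frac\eta r\mXi\hat\vc$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Update the model from a sketch}
Write $\vg^t=\frac1n\sum_i\vg_i^t$. Each client projects its gradient onto $r$ shared Gaussian directions and rounds the result (Line~\ref{line:sketch}). The decoded sum $\hat\vc$ approximates $\mXi^\top\vg^t$, and $\mXi\hat\vc/r$ serves as the search direction.

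\paragraph{Add the sketches modulo an integer}
A local sketch can be arbitrarily large, but the large parts cancel in the sum. It suffices to work with a modulus that accommodates the \emph{global} sketch. The inner loop, whose steps we call \emph{levels}, doubles the modulus until a checksum reports no overflow. An overflow may go unnoticed with probability at most $1/8$, and the analysis allows for this.

\paragraph{Pipeline the sum along a tree}
Line~\ref{line:comm} runs on a breadth-first spanning tree. A vector modulo $M_\ell$ is written as a string of $(r+1)(m+\ell)$ bits, entry by entry and least significant bit first. The string is cut into packets of $B$ bits. The $j$-th packet of the sum over a subtree is determined by the client's own vector and the first $j$ packets from its children, and it is sent as soon as possible. Once the root has the total, the packets are forwarded down the tree in the same manner.

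\paragraph{Send a packet through the compression operator}
Let $k=1+\lfloor\kappa\alpha(d-1)/32\rfloor$ and $B=\max\{1,\lfloor k/8\rfloor\}$. Fix a code of $2^B$ words in $\{\pm1/\sqrt k\}^k$ with pairwise Hamming distances greater than $k/4$. Time is divided into \emph{slots} of $2\kappa$ rounds. In one slot, a client attempts to send a word $\vw$ as follows.
\begin{enumerate}
\item For $j=1,\dots,\kappa$, it broadcasts $\vy_j=\gC(\bm Q_j\vw)$. Here $\bm Q_j\in\R^{d\times k}$ is a fresh, uniformly random matrix with orthonormal columns, drawn from the seed. The sender and its neighbors all decode the word whose signs are closest to those of $\sum_j\bm Q_j^\top\vy_j$.
\item In the next $\kappa$ rounds, the sender feeds $\gC$ fresh uniform unit vectors if the decoded word is $\vw$, and zero vectors otherwise. The word is accepted if some output in these rounds is nonzero.
\end{enumerate}
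A failed attempt is repeated in the next slot, and idle clients feed $\gC$ the zero vector. Every input of $\gC$ has norm $0$ or $1$, so no information is hidden in the scale of a message. An efficiently decodable code \citep{justesen1972} can be substituted at the price of constants. For $\mathrm{top}_k$, which leaves sparse vectors intact, packets can simply be sent as they are.

\section{Convergence Guarantees}

Throughout this section, $\gC$ is any $\alpha$-compression operator and $\kappa$ is a delay of $\gC$. The number of rounds is random because both the attempts and the levels are.

\subsection{Convergence in the nonconvex setting}

We begin with exact local gradients.

\begin{theorem}[Nonconvex setting, exact gradients]\label{thm:full}
Let Assumption~\ref{ass:smooth} hold, let $\vg_i^t=\nabla f_i(\vx^t)$, and let $0<\epsilon^2\le L\Delta$. Set
\[
\eta=\frac1{10L},\qquad\varsigma_t=\frac\epsilon2,\qquad m=\lceil\log_2(8nr)\rceil,\qquad T=\Big\lceil\frac{40L\Delta}{\epsilon^2}\Big\rceil .
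\]
Then \pint{} satisfies $\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\vx^t)}^2\le\epsilon^2$, and its expected number of rounds is
\begin{equation}\label{eq:rounds}
O\Big(\Big(\kappa L(D+\log n)+\frac{\bar L\log(nr)}\alpha\Big)\frac\Delta{\epsilon^2}\Big)
\;\le\;\widetilde O\Big(\Big(\frac{\kappa L}{\sqrt\rho}+\frac{\bar L}\alpha\Big)\frac\Delta{\epsilon^2}\Big).
\end{equation}
\end{theorem}

Since $\kappa\le\lceil2/\alpha\rceil$ and $\bar L\le L$, the bound is never larger than $\widetilde O(L\Delta/(\alpha\sqrt\rho\,\epsilon^2))$. For $\kappa=O(1)$ it is smaller, up to a logarithm, by the factor
\[
\min\Big\{\frac1\alpha,\ \frac{L}{\bar L\sqrt\rho}\Big\}.
\]
For example, take a ring, where $\rho=\Theta(n^{-2})$, with $\alpha=1/n$ and $\bar L=L$. In units of $L\Delta/\epsilon^2$, the bounds are $n^7$ for \beer, $\widetilde O(n^2)$ for accelerated gossip and $\widetilde O(n)$ for \pint. For the linear models mentioned after Assumption~\ref{ass:smooth}, even $\mathrm{top}_1$ gives $O((D+\log n)\Delta/\epsilon^2)$ rounds, whereas the earlier bounds in Table~\ref{tab:compare} grow linearly with $d$.

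If the links carry $B$ plain bits per round, each packet takes one round, and the same proof gives
\begin{equation}\label{eq:bits}
O\Big(\Big(LD+\frac{d\bar L\log(nr)}B\Big)\frac\Delta{\epsilon^2}\Big)
\end{equation}
expected rounds.

\paragraph{Stochastic gradient oracles}
Gradient noise changes only the minibatch size.

\begin{theorem}[Nonconvex setting, stochastic gradients]\label{thm:stoch}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:var} hold. With the parameters of Theorem~\ref{thm:full} and $b=\max\{1,\lceil4\sigma^2/(n\epsilon^2)\rceil\}$, both conclusions of Theorem~\ref{thm:full} hold. Each client draws
\[
O\Big(\frac{\sigma^2L\Delta}{n\epsilon^4}+\frac{L\Delta}{\epsilon^2}\Big)
\]
stochastic gradients.
\end{theorem}

The leading term is optimal in the worst case \citep{arjevani2023}. The corresponding term for \beer{} scales as $\sigma^2/(\alpha^2\rho^3\epsilon^4)$.

\subsection{Linear convergence with PL condition}

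\begin{theorem}[PL condition, exact gradients]\label{thm:pl}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:pl} hold, and let $\vg_i^t=\nabla f_i(\vx^t)$. Set $\eta=1/(10L)$, $\varsigma_t^2=\mu\Delta(1-\mu\eta/2)^t$ and $m=\lceil\log_2(8nrL/\mu)\rceil$. Then $\E f(\vx^t)-f^*\le(1-\mu\eta/2)^t\Delta$ for all $t$. An expected suboptimality of $\epsilon\le\Delta/2$ is reached within
\[
O\Big(\Big(\frac{\kappa L(D+\log n)}\mu+\frac{\bar L\log(nrL/\mu)}{\alpha\mu}\Big)\log\frac\Delta\epsilon\Big)
\]
expected rounds.
\end{theorem}

\subsection{A matching lower bound}

In a \emph{$B$-bit algorithm}, each client in each round queries $(f_i,\nabla f_i)$ at any number of points and then broadcasts a string of $B$ bits. These choices are arbitrary measurable functions of its past observations and of a shared random seed. Whatever it observes, a client makes at most $N$ queries in total. The output $\hat\vx$ may depend on the observations of all clients.

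\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\mathcal G$ be any connected graph, and suppose that
\[
K_0:=L\Delta/\epsilon^2\ge C,\qquad d\bar L/L\ge CK_0\log(nNK_0).
\]
Suppose that a $B$-bit algorithm achieves $\E\norm{\nabla f(\hat\vx)}^2\le\epsilon^2$ on every instance satisfying Assumption~\ref{ass:smooth} and $f(\bm0)-f^*\le\Delta$. Then its worst-case expected number of rounds is at least
\[
c\,\Big(LD+\frac{d\bar L}B\Big)\frac\Delta{\epsilon^2}.
\]
If $\mathcal G$ is a ring with $n\ge4$, this remains true when every $f_i$ is required to be $L$-smooth.
\end{theorem}

In this regime, \eqref{eq:bits} is optimal on every graph up to the factor $\log(nr)$. On rings $D=\Theta(\rho^{-1/2})$, so the worst-case dependence on $\rho$ cannot be improved even under the stronger smoothness assumption used for \beer.

The theorem also applies to compression operators. For $(\log_2d)/d\le\alpha\le1/3$, Appendix~\ref{app:comp} gives a deterministic $\alpha$-compression operator with only $2^{O(\alpha d)}$ outputs on unit vectors. With this operator, any algorithm whose messages are compressed unit or zero vectors, possibly with $O(\alpha d)$ bits of side information, needs $\Omega((LD+\bar L/\alpha)\Delta/\epsilon^2)$ rounds. Some such restriction is unavoidable, since a norm of unlimited range can encode arbitrarily many bits.

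\subsection{Proof sketch}

The search direction $\mXi\hat\vc/r$ can have squared length about $d/r$ times that of the gradient, so the usual smoothness inequality would force a step size of order $r/(dL)$. However, its component orthogonal to $\vg^t$ is conditionally an isotropic Gaussian. By the heat equation, such a perturbation raises $f$ only in proportion to $\tr\nabla^2f$, which permits a step size of order $1/L$. The dithers are there to keep this Gaussian law exact: they make the rounding errors, and even the undetected overflows, depend on the local gradients only through their average.

For the packets, a random lift spreads the compression error over all $d$ dimensions, while the signal stays in $k$ of them. Projecting back removes all but a fraction of about $k/d$ of the squared error. Thus $\Omega(\kappa\alpha d)$ bits cross a link in $O(\kappa)$ expected rounds, and pipelining pays for the depth of the tree only once per pass.

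In the lower bound, one client's gradient reveals a key, and a distant client's gradient reveals the next descent direction only near that key. A key has $\Omega(d\bar L/L)$ bits, and $\Omega(L\Delta/\epsilon^2)$ keys must be delivered one after another.

\section{Conclusion}

For compression operators of constant delay, the network and the compression contribute separate terms to the round complexity, and the compression term is governed by the mean curvature of the global objective. Both terms are necessary. Our results are theoretical: the constants are not optimized, and we report no experiments. It remains open to close the logarithmic gap, to extend the lower bound to small $d\bar L/L$, and to obtain the additive rate without a fixed spanning tree.

\appendix

\section{Examples of Compression Operators}\label{app:comp}

We use the following inequality of \citet{feige2006}: if $X_1,\dots,X_J$ are independent and nonnegative with $\E X_j\le1$, then
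\begin{equation}\label{eq:feige}
\Prob\Big(\sum_jX_j<\sum_j\E X_j+1\Big)\ge\frac1{13}.
\end{equation}
For a uniform unit vector $\vu$, define the gain
\[
\gamma=1-\norm{\gC(\vu)-\vu}^2=2\dotp{\gC(\vu)}{\vu}-\norm{\gC(\vu)}^2 .
\]
Then $\E\gamma\ge\alpha$, and the event in \eqref{eq:delay} reads $\sum_{j\le\kappa}\gamma_j\ge\kappa\alpha/2$. Write $\gamma_+=\max\{\gamma,0\}$.

\begin{proposition}
Every $\alpha$-compression operator has delay $\lceil2/\alpha\rceil$. If $\E\gamma_+^2\le v\alpha^2$, it has a delay of at most $\lceil4v\rceil$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:feige} to $X_j=1-\gamma_j$. With probability at least $1/13$ we have $\sum_{j\le J}\gamma_j>J\alpha-1$, which is at least $J\alpha/2$ when $J\ge2/\alpha$.

For the second claim, let $\gamma'=\min\{\gamma,v\alpha\}$. Since $\gamma'\ge\gamma-\gamma_+^2/(4v\alpha)$, we have $\E\gamma'\ge3\alpha/4$. Apply \eqref{eq:feige} to $X_j=1-\gamma_j'/(v\alpha)$. With probability at least $1/13$ we have $\sum_{j\le J}\gamma_j>3J\alpha/4-v\alpha$, which is at least $J\alpha/2$ when $J\ge4v$. Hence $\min\{\lceil4v\rceil,\lceil2/\alpha\rceil\}$ is a delay.
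\end{proof}

\paragraph{Deterministic operators} Here $\gamma\ge\alpha$ always, so $1$ is a delay. This includes $\mathrm{top}_k$.

\paragraph{$\mathrm{rand}_k$} This operator keeps $k$ uniformly chosen coordinates, and $\alpha=k/d$. The gain is the squared norm of $k$ coordinates of $\vu$, so $\E\gamma^2=\frac{k(k+2)}{d(d+2)}\le3\alpha^2$. There is a delay of at most $12$.

\paragraph{$\mathrm{gsgd}_b$} Random dithering, as defined in \citet[Appendix~A]{zhao2022beer}, has the form $\gC=\alpha\mathcal Q$. Given a unit vector $\vu$, the coordinates of $\mathcal Q(\vu)$ are independent and unbiased, with variance at most $1/4$. Hence $\E\gamma_+^2\le4\alpha^2\E\dotp{\mathcal Q(\vu)}{\vu}^2\le5\alpha^2$. There is a delay of at most $20$.

\paragraph{Erasure} Let $\gC(\vx)=\vx$ with probability $\alpha$, and $\gC(\vx)=\bm0$ otherwise. Every delay is at least $1/(13\alpha)$. Even a single bit then waits $1/\alpha$ rounds on average at each hop, which explains the presence of $\kappa$ in \eqref{eq:rounds}.

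\paragraph{An operator with few outputs} Let $\alpha\le1/3$ and $k=\lceil3\alpha d\rceil$. Split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. Fix a $\frac12$-net of the unit sphere of each block, with at most $5^k$ points. For a unit vector $\vu$, take its block of largest norm and the net point $\vv$ closest to the direction of that block. Then $\dotp{\vv}{\vu}\ge\frac78\sqrt{k/(2d)}\ge\sqrt\alpha$, so $\gC(\vu)=\sqrt\alpha\,\vv$ satisfies $\norm{\gC(\vu)-\vu}^2\le1-\alpha$. Extend $\gC$ by positive homogeneity. On unit vectors it has at most $d\,5^k$ outputs.

\section{Proof of Main Theorems}

\subsection{Technical preparation}

\begin{lemma}[Diameter; cf.\ \citealp{chung1994}]\label{lem:diam}
Inequality \eqref{eq:diam} holds.
\end{lemma}

\begin{proof}
If $\rho=1$, then $D=1$. Otherwise let $p(\lambda)=\mathrm T_j(\lambda/(1-\rho))/\mathrm T_j(1/(1-\rho))$, where $\mathrm T_j$ is the Chebyshev polynomial of degree $j$. Then $\|p(\bm W)-\bm1\bm1^\top/n\|\le2(1+\sqrt\rho)^{-j}$, which is below $1/n$ for some $j=O(\rho^{-1/2}\log n)$. All entries of $p(\bm W)$ are then positive. Entries indexed by clients at distance greater than $j$ vanish, so $D\le j$.
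\end{proof}

\begin{lemma}[Isotropic perturbations]\label{lem:heat}
Let Assumption~\ref{ass:smooth} hold. Let $\ve$ be a unit vector, $\bm\Pi=\bm I-\ve\ve^\top$ and $\bm\xi\sim\mathcal N(\bm0,\bm I)$. For all $\vx$ and $s\ge0$,
\[
\E f(\vx+s\bm\Pi\bm\xi)\le f(\vx)+s^2d\bar L .
\]
\end{lemma}

\begin{proof}
Suppose first that $f\in C^2$. For $\tau>0$, Gaussian integration by parts gives
\[
\frac{\mathrm d}{\mathrm d\tau}\E f(\vx+\sqrt\tau\,\bm\Pi\bm\xi)
=\frac12\E\big[(\tr\nabla^2f-\ve^\top\nabla^2f\,\ve)(\vx+\sqrt\tau\,\bm\Pi\bm\xi)\big]
\le\frac{d\bar L+L}2\le d\bar L .
\]
Integrate over $\tau\in[0,s^2]$. For general $f$, convolve with $\mathcal N(\bm0,\delta^2\bm I)$. Since $\nabla f$ is Lipschitz, the Hessian of the convolution is an average of $\nabla^2f$, so it obeys the same two bounds. The convolution differs from $f$ by at most $Ld\delta^2/2$ everywhere. Let $\delta\to0$.
\end{proof}

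\paragraph{A key consequence of dithering}
For a real number $a$ and $U$ uniform on $[0,1)$,
\begin{equation}\label{eq:dither}
\lfloor a+U\rfloor-U+\tfrac12-a\quad\text{is uniform on }(-\tfrac12,\tfrac12],\text{ whatever the value of }a .
\end{equation}
Fix an iteration, and condition on the past and on $\vg_1^t,\dots,\vg_n^t$. Drop the index $t$. Put $\bm Z=\sum_i\bm Z_i$ and $\vc=q(\bm Z-\bm U)$.

\begin{lemma}[Decoded sketch]\label{lem:sum}
Suppose $2^m\ge8n$. There are random elements $\bm\nu$ and $\omega$, with $\mXi,\bm\nu,\omega$ independent, such that:
\begin{enumerate}
\item[(a)] $\vc=\mXi^\top\vg+\bm\nu$, where $\E\bm\nu=\bm0$ and $\E\norm{\bm\nu}^2=r\varsigma^2$;
\item[(b)] $\hat\vc$ is a function of $(\vc,\omega)$, and $\norm{\hat\vc}\le\norm{\vc}$;
\item[(c)] $\Prob(\hat\vc\ne\vc\mid\mXi,\bm\nu)\le1/8$;
\item[(d)] for $\ell\ge1$, level $\ell+1$ is run only if $\norm{\vc}\ge qM_\ell/2$.
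\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:dither}, the $nr$ rounding errors in Line~\ref{line:sketch} are i.i.d.\ uniform and independent of $\mXi$. Let $\bm\nu$ be $q$ times their sum over the clients. Each coordinate has variance $nq^2/12=\varsigma^2$, which proves (a).

We may regard the variables of all levels as drawn in advance. At level $\ell$, the candidate $\hat\vc_\ell=q(\hat{\bm Z}-\bm U)$ is the coordinatewise reduction of $\vc$ modulo $qM_\ell$ into $[-qM_\ell/2,qM_\ell/2)$. It is a function of $\vc$, and the reduction does not increase the absolute value of any coordinate. The quantity tested in Line~\ref{line:test} equals
\[
M_\ell\dotp{\bm\beta_\ell}{(\vc-\hat\vc_\ell)/q}+\zeta_\ell ,
\]
where $\zeta_\ell$ is the sum of the $n$ rounding errors of the checksums, so $|\zeta_\ell|\le n/2$. By \eqref{eq:dither}, the sequence $(\zeta_\ell)$ is independent of $\mXi$, the $\bm U_i$ and the $\bm\beta_\ell$ jointly. Taking $\omega=(\bm\beta_\ell,\zeta_\ell)_{\ell\ge1}$ proves (b).

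If $\hat\vc_\ell=\vc$, the test passes. This is the case when $\norm{\vc}<qM_\ell/2$, which proves (d) and shows that the loop ends. If $\hat\vc_\ell\ne\vc$, then $(\vc-\hat\vc_\ell)/q$ is a nonzero integer vector. Its inner product with $\bm\beta_\ell$ is uniform modulo $1$, so the test passes with probability $n/M_\ell$. Since $\sum_{\ell\ge1}n/M_\ell=n2^{-m}\le1/8$, (c) follows.
\end{proof}

\subsection{Cost of communication}

\begin{lemma}[One packet]\label{lem:packet}
The code used by \pint{} exists, $k\le d$, and $B\ge\kappa\alpha d/1024$. Almost surely, only a correctly decoded word is accepted. Given the past, each attempt is accepted with probability at least $1/338$.
\end{lemma}

\begin{proof}
We have $k\le d$ because $\kappa\alpha\le3$. Also $B\ge k/16$ and $k\ge\kappa\alpha d/64$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube. Greedy selection therefore gives at least $\lceil e^{k/8}\rceil\ge2^B$ words. Acceptance requires a nonzero output in the second half of the slot. Since $\gC(\bm0)=\bm0$, this happens only after correct decoding.

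It remains to bound the success probability. The inputs $\vu_j=\bm Q_j\vw$ are independent uniform unit vectors. Write
\[
\bm Q_j^\top\vy_j=\dotp{\vu_j}{\vy_j}\vw+\bm n_j,\qquad\bm n_j\perp\vw .
\]
Condition on all pairs $(\vu_j,\vy_j)$. The restrictions of the $\bm Q_j$ to $\vw^\perp$ are then independent uniform isometries into $\vu_j^\perp$. Hence the $\bm n_j$ are independent and centered, with
\[
\E\norm{\bm n_j}^2\le\frac{k-1}{d-1}\norm{\vy_j}^2\le\frac{\kappa\alpha}{32}\norm{\vy_j}^2 .
\]
Put $A=\sum_j\dotp{\vu_j}{\vy_j}$ and $S=\sum_j\norm{\vy_j}^2$. On the event in \eqref{eq:delay} we have $2A\ge S+\kappa\alpha/2$. Thus $A>0$ and, by the AM--GM inequality, $A^2\ge S\kappa\alpha/2$. It follows that $\E\|\sum_j\bm n_j\|^2\le A^2/16$. By Markov's inequality, $\|\sum_j\bm n_j\|^2\le A^2/8$ with conditional probability at least $1/2$.

The decoder sees $A\vw+\sum_j\bm n_j$. A coordinate can lose its sign only if its noise is at least $A/\sqrt k$ in absolute value. So at most $k/8$ signs are wrong, and decoding is correct. Finally, \eqref{eq:delay} implies that $\kappa$ fresh unit inputs produce a nonzero output with probability at least $1/13$. The product of the three probabilities is $1/338$.
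\end{proof}

Since packets arrive without error, the iterates and the number of levels do not depend on the randomness of the transmissions. Define
\[
\mathcal R:=\kappa(D+\log n)+\frac{m\bar L}{\alpha L}.
\]

\begin{lemma}[Number of rounds]\label{lem:rounds}
If $2^m\ge8nr$, the expected number of rounds in the first $T$ iterations is at most
\[
C\mathcal R\sum_{t=0}^{T-1}\Big(1+\frac{nr}{4^m}\cdot\frac{\E\norm{\vg^t}^2}{\varsigma_t^2}\Big).
\]
\end{lemma}

\begin{proof}
Condition on all randomness except that of the transmissions. Consider one pass, up or down the tree, with $P$ packets. A \emph{job} is the sending of one packet by one client. It waits only for the previous packet of that client, and for the same packet of its children (upward) or its parent (downward). Count time from the end of the preceding pass; jobs that start earlier can only help. Tracing the waiting back from the last job shows that the number of slots is at most the largest total number of attempts along a chain of jobs, each waiting for the one before.

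A maximal chain follows one path between a leaf and the root, and each step either moves along this path or increases the packet index. So there are at most $n2^{D+P}$ such chains, each with at most $D+P$ jobs. Choose an absolute constant $\lambda>0$ such that $\E e^{\lambda G}\le2$ when $G$ is geometric with success probability $1/338$. The jobs of a chain are carried out one after another. By Lemma~\ref{lem:packet}, their total number of attempts $X$ satisfies $\E e^{\lambda X}\le2^{D+P}$. By Jensen's inequality,
\[
\E\max_{\text{chains}}X\le\lambda^{-1}\log\big(n4^{D+P}\big)\le C(D+P+\log n).
\]
Level $\ell$ has two passes with $P=\lceil(r+1)(m+\ell)/B\rceil$, and a slot lasts $2\kappa$ rounds. Since $r+1\le3d\bar L/L$ and $B\ge\kappa\alpha d/1024$, level $\ell$ costs at most $C\ell\mathcal R$ expected rounds if it is run.

Now remove the conditioning. By Lemma~\ref{lem:sum}(a), $\E\norm{\vc}^2=r(\E\norm{\vg^t}^2+\varsigma_t^2)$ in iteration $t$. By Lemma~\ref{lem:sum}(d) and Markov's inequality, level $\ell+1$ is run with probability at most
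\[
\frac{4\E\norm{\vc}^2}{q^2M_\ell^2}\le\frac{nr}{4^{m+\ell}}\Big(1+\frac{\E\norm{\vg^t}^2}{\varsigma_t^2}\Big).
\]
Multiply by $C(\ell+1)\mathcal R$, sum over $\ell\ge1$, and add the cost of level $1$.
\end{proof}

With plain $B$-bit links, a pass takes at most $D+P$ rounds. The lemma then holds with $\mathcal R=D+md\bar L/(BL)$, which leads to \eqref{eq:bits}.

\subsection{Proof of Theorems~\ref{thm:full} and~\ref{thm:stoch}}

Theorem~\ref{thm:full} is the case $\sigma=0$ of Theorem~\ref{thm:stoch}, so we prove the latter.

\paragraph{Step 1: separating the isotropic part}
Condition as in Lemma~\ref{lem:sum}. Let $\ve=\vg/\norm{\vg}$, or any unit vector if $\vg=\bm0$. Put
\[
\bm\Pi=\bm I-\ve\ve^\top,\qquad\vz=\mXi^\top\ve,\qquad a=\dotp{\vz}{\hat\vc}/r,\qquad H=\norm{\vg}^2+\varsigma^2 .
\]
Then $\vc=\norm{\vg}\vz+\bm\nu$, $\E\norm{\vc}^2=rH$, and
\[
\vx^{t+1}=\vx^t-\eta a\ve-\frac\eta r\bm\Pi\mXi\hat\vc .
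\]
The matrix $\bm\Pi\mXi$ is independent of $(\vz,\bm\nu,\omega)$, and this triple determines $a$ and $\hat\vc$. Given the triple, $\bm\Pi\mXi\hat\vc$ therefore has the law of $\norm{\hat\vc}\bm\Pi\bm\xi$ with $\bm\xi\sim\mathcal N(\bm0,\bm I)$. Lemma~\ref{lem:heat}, together with $\norm{\hat\vc}\le\norm{\vc}$ and $d\bar L\le rL$, gives
\begin{equation}\label{eq:step1}
\E f(\vx^{t+1})\le\E f(\vx^t-\eta a\ve)+\frac{\eta^2d\bar L}{r^2}\E\norm{\vc}^2\le\E f(\vx^t-\eta a\ve)+\eta^2LH .
\end{equation}

\paragraph{Step 2: descent of the function value}
We have $\E\dotp{\vz}{\vc}/r=\norm{\vg}$ and $\E\norm{\vz}^4=r(r+2)$. By Lemma~\ref{lem:sum}(b,c) and the Cauchy--Schwarz inequality,
\[
\big|\E a-\norm{\vg}\big|\le\frac18\cdot\frac{2\,\E[\norm{\vz}\norm{\vc}]}r\le\frac{\sqrt H}4,
\qquad
\E a^2\le\frac{\E[\norm{\vz}^2\norm{\vc}^2]}{r^2}=\frac{r+2}r\norm{\vg}^2+\varsigma^2\le3H .
\]
Applying $L$-smoothness in \eqref{eq:step1}, we obtain
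\[
\E f(\vx^{t+1})\le f(\vx^t)-\eta\dotp{\nabla f(\vx^t)}{\vg}+\frac\eta4\norm{\nabla f(\vx^t)}\sqrt H+\frac52\eta^2LH .
\]
Now average over the minibatches, and let $V_t=\varsigma_t^2+\sigma^2/(nb)$. The mean of $\vg$ is $\nabla f(\vx^t)$. The means of $H$ and of $\norm{\nabla f(\vx^t)}\sqrt H$ are both at most $\norm{\nabla f(\vx^t)}^2+V_t$. With $\eta=1/(10L)$, taking full expectations yields
\begin{equation}\label{eq:descent}
\E f(\vx^{t+1})\le\E f(\vx^t)-\frac\eta2\E\norm{\nabla f(\vx^t)}^2+\frac\eta2V_t .
\end{equation}

\paragraph{Step 3: counting rounds and samples}
The parameters give $V_t\le\epsilon^2/2$. Summing \eqref{eq:descent},
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\vx^t)}^2\le\frac{20L\Delta}T+\frac{\epsilon^2}2\le\epsilon^2 .
\]
Consequently $\frac1T\sum_t\E\norm{\vg^t}^2\le\epsilon^2+\sigma^2/(nb)\le5\epsilon^2/4$. By Lemma~\ref{lem:rounds}, the expected number of rounds is $O(T\mathcal R)$, which is \eqref{eq:rounds}. Each client draws $bT$ samples. \qed

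\subsection{Proof of Theorem~\ref{thm:pl}}

Let $\Delta_t=(1-\mu\eta/2)^t\Delta$, so that $V_t=\varsigma_t^2=\mu\Delta_t$. If $\E f(\vx^t)-f^*\le\Delta_t$, then \eqref{eq:descent} and the PL condition give
\[
\E f(\vx^{t+1})-f^*\le(1-\mu\eta)\Delta_t+\frac{\mu\eta}2\Delta_t=\Delta_{t+1}.
\]
The first claim follows by induction. By smoothness, $\E\norm{\vg^t}^2\le2L\Delta_t=2(L/\mu)\varsigma_t^2$. With the stated $m$, every summand in Lemma~\ref{lem:rounds} is $O(1)$. Taking $T=\lceil20(L/\mu)\log(\Delta/\epsilon)\rceil$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the cap bound \citep[Lemma~2.2]{ball1997}: if $\vs$ is a uniform unit vector in $\R^h$ and $\ve$ is a fixed unit vector, then
\begin{equation}\label{eq:cap}
\Prob(\dotp{\vs}{\ve}\ge t)\le e^{-ht^2/2}\qquad(t\ge0).
\end{equation}

\paragraph{Step 1: constructing the hard function}
Let $h=\lfloor d\bar L/(2L)\rfloor$, and let $K\le h/2$ be a positive integer fixed in Step~3. The function depends on $2h$ of the $d$ coordinates, written $(\vv,\vz)\in\R^h\times\R^h$. Draw a uniformly random orthonormal system $\vu_1,\dots,\vu_K$ in $\R^h$. Independently, draw i.i.d.\ uniform unit vectors $\vs_1,\dots,\vs_K\in\R^h$, called \emph{keys}. Put $y_0=1$ and $y_k=\dotp{\vu_k}{\vv}$.

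Fix $C^\infty$ functions $\psi,\chi:\R\to[0,1]$ such that $\psi=0$ on $(-\infty,\frac14]$, $\psi=1$ on $[\frac12,\infty)$, $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$. Let $\theta\le1/2$ be a small absolute constant, let $\delta=\theta^2/4$, and let $R=C_1\sqrt K$ for a large absolute constant $C_1$. Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=\min\{2(t-\delta)_+,1\}$. For $1\le k\le K$, let
\[
w_k(\vy)=\psi\big(y_{k-1}-\tfrac14\big)\Big(1-\psi\Big(\sum_{j\ge k}\psi(y_j)^2\Big)\Big).
\]
The hard function is $F=F_1+F_2$, where
\begin{align*}
F_1&=\frac{\norm{\vv}^2}2+\frac{\theta\norm{\vz}^2}2-\chi\Big(\frac{\norm{\vv}}R\Big)\sum_{k=1}^K\Big[\phi(y_k)+\theta^2w_k(\vy)\big(1-\psi(\norm{\vz-\vs_k})\big)\sin y_k\Big],\\
F_2&=-\theta\,\chi\Big(\frac{\norm{\vv}}R\Big)\chi\Big(\frac{\norm{\vz}}6\Big)\sum_{k=1}^Kw_k(\vy)\dotp{\vs_k}{\vz}.
\end{align*}

\paragraph{Step 2: smoothness, gap and gradient norm}
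On the support of $w_k$ we have $y_{k-1}\ge\frac12$ and $S_k:=\sum_{j\ge k}\psi(y_j)^2\le\frac12$. The first condition forces $S_{k'}\ge1$ for all $k'<k$, so these supports are pairwise disjoint. The gradient of $S_k$ has norm at most $C\sqrt{S_k}$, and its Hessian in $\vy$ is diagonal and bounded. Hence $w_k$ has value, gradient and Hessian bounded by an absolute constant. The same holds for $(1-\psi(\norm{\vz-\vs_k}))\sin y_k$ and for $\chi(\norm{\vz}/6)\dotp{\vs_k}{\vz}$. By disjointness, it holds for the two sums over $k$ of these factors weighted by $w_k$.

The sum $\sum_k\phi(y_k)$ is $2$-smooth, has gradient norm at most $\sqrt K$, and lies in $[0,\sqrt K\norm{\vv}]$. The cutoff $\chi(\norm{\vv}/R)$ vanishes for $\norm{\vv}\ge2R$, and its gradient and Hessian are $O(1/R)$ and $O(1/R^2)$. By the product rule, $F_1$, $F_2$ and $F$ are $C_0$-smooth for an absolute constant $C_0$. Moreover $F(\bm0)=0$, and $0\le\phi(t)\le|t|$ gives $\inf F\ge-CK$.

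We claim that
\begin{equation}\label{eq:biggrad}
\norm{\nabla F(\vv,\vz)}\ge\theta^2/4\qquad\text{whenever }\norm{\vv}\ge R\text{ or }y_K\le\tfrac12 .
\end{equation}
If $\norm{\vv}\ge R$, then $\norm{\nabla_{\vv}F}\ge R-5\sqrt K-C\ge1$ for large $C_1$. So assume $\norm{\vv}<R$ and $y_K\le\frac12$.

Let $I_0=(-\frac14,\frac14)$ and $I_1=(\frac34,\frac54)$. The function $t-\phi'(t)$ equals $t$, $2\delta-t$ and $t-1$ on the three intervals separated by $\delta$ and $\frac12+\delta$. It is at most $\delta$ on $I_0$, and at least $\frac18$ in absolute value outside $I_0\cup I_1$. If some $y_j\notin I_0\cup I_1$, then $|\dotp{\vu_j}{\nabla_{\vv}F}|\ge\frac18-C\theta$.

Otherwise, let $k-1$ be the last index with $y_{k-1}\in I_1$. Then $k\le K$ and $y_k\in I_0$. Near the point, $w_k\equiv1$ and all other weights vanish. The gradient of $\frac12\norm{\vz}^2-\chi(\norm{\vz}/6)\dotp{\vs_k}{\vz}$ equals $\vz-\vs_k$ if $\norm{\vz}\le6$, and has norm at least $6-5=1$ otherwise. So if $\norm{\vz-\vs_k}\ge\frac14$, then $\norm{\nabla_{\vz}F}\ge\theta/4-C\theta^2$. If instead $\norm{\vz-\vs_k}<\frac14$, then
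\[
\dotp{\vu_k}{\nabla_{\vv}F}\le\delta-\theta^2\cos y_k\le-\theta^2/4 .
\]
For small $\theta$, this proves \eqref{eq:biggrad}.

\paragraph{Step 3: placing the function on the graph}
We choose disjoint sets of clients $A_1,A_2$ and a set $X\supseteq A_1$ disjoint from $A_2$. On a general graph, $A_1$ and $A_2$ are single clients at distance $D$, and $X$ is the complement of $A_2$. For the statement about rings, they are opposite arcs of $\lfloor n/4\rfloor$ clients, and $X=A_1$. In both cases the distance $D'$ between $A_1$ and $A_2$ is at least $D/2$, and at most two clients outside $X$ have a neighbor in $X$.

Let $\lambda=64C_0\epsilon/(\theta^2L)$, and set
\[
f_i(\vx)=\frac n{|A_j|}\cdot\frac{L\lambda^2}{8C_0}F_j(\vx/\lambda)\quad(i\in A_j,\ j=1,2),\qquad f_i=0\quad\text{otherwise}.
\]
Then $f=\frac{L\lambda^2}{8C_0}F(\cdot/\lambda)$ is $L$-smooth, and $\tr\nabla^2f\le2hL\le d\bar L$. In the ring placement $n/|A_j|\le8$, so every $f_i$ is $L$-smooth. The bound \eqref{eq:biggrad} becomes $\norm{\nabla f}\ge2\epsilon$. Finally $f(\bm0)-f^*\le CK\epsilon^2/L\le\Delta$ if $K=\lfloor c_1K_0\rfloor$ for a small absolute constant $c_1$. With the constant in the theorem large enough, $1\le K\le h/2$ and
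\begin{equation}\label{eq:dim}
2K(nN+1)e^{-h\delta^2/(16R^2)}\le\tfrac1{10},\qquad nNe^{-3h/8}\le e^{-h/4},\qquad Ke^{-h/4}\le\tfrac1{10}.
\end{equation}
From now on, queries are written in the coordinates of $F$.

\paragraph{Step 4: all keys must be used}
Order the queries by round, and within a round by client. The \emph{stage} starts at $1$. At stage $p\le K$, a query by a client in $A_1$ with $\norm{\vz-\vs_p}\le\frac12$ \emph{opens lock $p$} and raises the stage to $p+1$.

In the \emph{modified run}, each query is answered after replacing $\vu_j$ by $\bm0$ for all $j\ge p'$, where $p'$ is the stage just after the query. By the formulas of Step~1, such an answer involves only the keys $\vs_j$ with $j<p'$ if the client is in $A_1$, and only those with $j\le p'$ if it is in $A_2$.

Fix $j$. Consider the queries of the modified run up to and including the one that opens lock $j$. If this lock is never opened, consider all queries and the output, if there is one. These at most $nN+1$ points are determined by the seed, the keys and $\vu_1,\dots,\vu_{j-1}$. Given these data, $\vu_j$ is a uniform unit vector in a subspace of dimension at least $h/2$. Let $\mathcal E$ be the event that, for every $j$, each of these points satisfies $\norm{\vv}>2R$ or $|y_j|<\delta$. By \eqref{eq:cap} and \eqref{eq:dim}, $\Prob(\mathcal E)\ge9/10$.

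On $\mathcal E$, every modified answer is the true answer. This is clear when $\norm{\vv}>2R$. Otherwise, a query made at stage $p$ has $|y_j|<\delta$ for all $j\ge p$. Near the query, $\phi(y_j)=\psi(y_j)=0$ for these $j$, and $w_k=0$ for $k>p$. The only remaining dependence on $\vu_p,\dots,\vu_K$ is the factor $\sin y_p$ in $F_1$. Its coefficient vanishes near the query unless the query opens lock $p$, and in that case $\vu_p$ is retained. So the two runs coincide on $\mathcal E$.

Let $T$ be ten times the worst-case expected number of rounds, which we may assume finite. By Markov's inequality, the true run lasts more than $T$ rounds with probability at most $1/10$, and $\norm{\nabla f(\hat\vx)}\ge2\epsilon$ with probability at most $1/4$. On $\mathcal E$, if lock $K$ stays closed, then \eqref{eq:biggrad} gives $\norm{\nabla f(\hat\vx)}\ge2\epsilon$. Therefore
\begin{equation}\label{eq:open}
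\Prob(\text{the modified run opens all $K$ locks within $T$ rounds})\ge1-\tfrac1{10}-\tfrac1{10}-\tfrac14>\tfrac12 .
\end{equation}

We record one more estimate. If $\norm{\vz-\vs_p}\le\frac12$, then $\dotp{\vs_p}{\vz/\norm{\vz}}\ge\sqrt3/2$. By \eqref{eq:cap} and \eqref{eq:dim}, for any list of at most $nN$ points chosen independently of $\vs_p$,
\begin{equation}\label{eq:guess}
\Prob(\text{some point of the list is within $\tfrac12$ of }\vs_p)\le e^{-h/4}.
\end{equation}

\paragraph{Step 5: the network term}
Let $t_p$ be the round in which the modified run opens lock $p$, and let $t_0=1$. Fix all randomness except $\vs_p$. No answer involves $\vs_p$ before stage $p$, and during stage $p$ only the answers given to $A_2$ do so until the lock opens. These answers cannot influence a query of $A_1$ before round $t_{p-1}+D'$. Until that round, and as long as lock $p$ is closed, the queries of $A_1$ thus follow a list that does not depend on $\vs_p$. By \eqref{eq:guess}, $\Prob(t_p<t_{p-1}+D')\le e^{-h/4}$. A union bound over $p$, with \eqref{eq:dim} and \eqref{eq:open}, gives
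\[
T\ge KD'\ge KD/2 .
\]

\paragraph{Step 6: the compression term}
Fix the seed and $\vu_1,\dots,\vu_K$. In $T$ rounds, the clients in $X$ receive at most $2BT$ bits from outside $X$. Fix a candidate string for these bits. Simulate the modified run on $X$ alone, supplying this string as the incoming messages. The simulation is well defined, because only queries by $A_1\subseteq X$ change the stage.

Since $X$ is disjoint from $A_2$, no simulated answer involves $\vs_p,\dots,\vs_K$ before lock $p$ opens. Given $\vs_1,\dots,\vs_{p-1}$, the queries at stage $p$ thus follow a fixed list until the lock opens. Applying \eqref{eq:guess} for $p=1,\dots,K$ in turn, the simulation opens all locks with probability at most $e^{-hK/4}$.

On $X$, the first $T$ rounds of the modified run agree with the simulation for one of the at most $2^{2BT}$ strings. By \eqref{eq:open}, $2^{2BT}e^{-hK/4}>1/2$, so $T\ge c\,hK/B$. Combining this with Step~5, and using $K=\Theta(L\Delta/\epsilon^2)$ and $h=\Theta(d\bar L/L)$, proves the theorem. \qed

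\end{document}
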